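\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\werm}{w^{\mathsf{ERM}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Ensembles that Never Lose to ERM:\\ Optimal Guarantees for Approximate Out-of-Distribution Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression games \cite{lrg} converge to a predictor that is closer to the causal predictor than empirical risk minimization (ERM), provided that the model is linear, has no anti-causal variables, and has uncorrelated spurious features. We determine what can be guaranteed when invariance is the only structural assumption. For any number of environments and arbitrary nonlinear mechanisms, one predictor beats ERM in every model consistent with the data if and only if ERM is miscalibrated in some training environment. For continuous features, the best guaranteed improvement, with violations of invariance charged at any given rate, is exactly the value of a convex ensemble problem. An algorithm attains this value up to any accuracy with polynomially many least squares regressions, and it never does worse than ERM, whatever the penalty weight. For linear models, applying the IRMv1 penalty to an ensemble with one member per environment removes all spurious local minima. Gradient descent then converges to a predictor that beats ERM in the presence of confounders, anti-causal variables and unknown mixing. None of these results requires the causal predictor to be identifiable.
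\end{abstract}

\section{Introduction}

A network trained to detect pneumonia can learn to recognize the hospital that took the radiograph, and then lose accuracy at a new hospital \cite{zech}. Invariant risk minimization (IRM) \cite{irm} tries to prevent such failures by looking for a predictor that is optimal in several environments at once. A user of such a method would like one assurance before any other: that the result will be no worse than pooling the data and running ERM. IRM does not give this assurance. It can select the wrong predictor \cite{risks,kamath}, and methods of this kind have not consistently beaten ERM on benchmarks \cite{domainbed}.

Ahuja, Shanmugam and Dhurandhar \cite{lrg} made this assurance a goal in its own right. They gave up exact invariance and asked for a convergent algorithm whose output is provably closer than ERM to the ideal out-of-distribution (OOD) predictor. They obtained one for linear models with orthogonal confounding, and left anti-causal and nonlinear models open. Exact recovery has since been shown to be NP-hard even for linear models \cite{gu}, which makes their weaker goal more pressing.

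In this work, we reach that goal under the invariance assumption alone, with the largest margin that the assumption allows. The method is a small change to a standard invariance penalty. We train an ensemble, and average the invariance violations of its members \emph{before} squaring them. We prove the following.
\begin{itemize}
\item The optimal value of this objective is a guaranteed gain over ERM. For continuous features, no method can guarantee more (Theorem \ref{thm:opt}).
\item The gain is at least a constant times the squared average calibration error of ERM, where the constant depends only on the penalty weight. If that error is zero, nothing can be guaranteed to beat ERM (Theorem \ref{thm:size}).
\item The gain is attained from samples by polynomially many regressions. No model of the spurious mechanisms is needed (Theorem \ref{thm:learn}).
\item For linear predictors, gradient descent on an ensemble with one member per environment reaches the global optimum (Theorem \ref{thm:lin}).
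\end{itemize}

\section{Related Work}

Invariant causal prediction \cite{icp}, IRM \cite{irm}, IRM games \cite{irmg} and EILLS \cite{eills} aim at exact recovery. Efficient recovery is known under additional structure, such as additive interventions \cite{negdro} or linear Gaussian features \cite{isr}, and there are computational barriers without it \cite{gu,zhou}. When recovery is impossible, anchor regression \cite{anchor} and the work of Kostin, Gnecco and Yang \cite{kostin} give minimax guarantees for linear models with additive shifts. We ask instead for an improvement over ERM in each compatible model. The closest result of this kind is that of \cite{lrg}, and we know of none for general models.

Wald et al.\ \cite{wald} showed that invariance amounts to calibration in every environment. They trained a single model with a kernel calibration penalty \cite{kumar}, and ours is a penalty of that type. Wu et al.\ \cite{wu} enforce calibration through repeated regressions and prove convergence for Gaussian data.

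Several of our tools are borrowed. Projection onto a convex hull improves a quadratic score in every state, an argument that goes back to de Finetti \cite{finetti}. Worst-case improvement over a baseline has been used in semi-supervised learning \cite{krijthe}, domain adaptation \cite{kouw} and policy learning \cite{kallus}. That linear invariant predictors lie on ellipsoids was observed in \cite{irm}. Our algorithm combines follow-the-leader with the boosting argument behind omniprediction \cite{lossoi,omnireg}. Our linear analysis is in the style of Burer--Monteiro factorization \cite{bm,bvb}.

\section{Background, Problem Formulation, and Approach}

\subsection{Invariant Predictors and OOD Risk}

A data point is a triple $(X,Y,E)$, with features $X\in\R^n$, label $Y\in[-1,1]$ and environment $E\in\{1,\dots,m\}$. Environment $e$ has a fixed weight $\pi_e=\mathbb{P}(E=e)>0$, and $\E_e$ is the expectation given $E=e$. Let $\A$ be the set of measurable maps $\R^n\to[-1,1]$. Norms and inner products of predictors are those of $L^2(\mathbb{P}_X)$, where $\mathbb{P}_X$ is the pooled law of $X$. The population ERM predictor is $\mu(X)=\E[Y\mid X]$.

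\begin{assumption}\label{ass:inv}
\textbf{Invariance.} For some unknown measurable representation $\Phi$, the conditional mean $\E[Y\mid\Phi(X),E]$ is a function of $\Phi(X)$ alone. We call it the causal predictor and write it as $f^\circ(X)$.
\end{assumption}

The remaining features may be effects of $Y$ or be confounded with it. They may be mixed nonlinearly with $\Phi(X)$, and may change arbitrarily between environments.

Call $g\in\A$ \emph{invariant} if $\E[Y\mid g(X),E]=g(X)$, and let $\I$ be the set of invariant predictors. Then $f^\circ\in\I$. Conversely, every $g\in\I$ satisfies Assumption \ref{ass:inv} with $\Phi=g$. So $\I$ is exactly the set of causal predictors compatible with the data.

As in \cite{lrg}, we judge a predictor by its distance to $f^\circ$. This distance controls the OOD risk. For $\sigma\ge0$, let $R^{\mathsf{OOD}}(f)$ be the supremum of $\E(Y'-f(X))^2$ over all test distributions of $(X,Y')$ with $X\sim\mathbb{P}_X$, $\E[Y'\mid\Phi(X)]=f^\circ$ and $\E(Y'-f^\circ)^2\le\sigma^2$. Here $Y'$ is real valued. These distributions keep the causal mechanism and let the spurious correlations vary freely.

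\begin{proposition}\label{prop:ood}
Under Assumption \ref{ass:inv}, $R^{\mathsf{OOD}}(f)\le(\sigma+\|f-f^\circ\|)^2$ for every $f$, with equality for $f=\mu$. Hence a predictor that is strictly closer to $f^\circ$ than $\mu$ has strictly smaller OOD risk, for every $\sigma$.
\end{proposition}

All proofs are in the Appendix.

\textbf{Measuring invariance.} For $g\in\A$ and $j\ge0$, put $c_j=2^{-j-1}$ and
\[
M_{ej}(g)=\E_e\big[(Y-g)g^j\big],\qquad |M_e|^2=\sum_{j\ge0}c_jM_{ej}^2,\qquad \|M\|^2=\sum_e\pi_e|M_e|^2 .
\]
The number $|M_e(g)|$ is a kernel calibration error of $g$ in environment $e$. The terms with $j=1$ form the IRMv1 penalty. The $M_{ej}(g)$ are the moments of the signed measure $B\mapsto\E_e[(Y-g)1\{g\in B\}]$ on $[-1,1]$. By the Weierstrass theorem, $M(g)=0$ if and only if $g\in\I$.

\subsection{Guaranteed Gain and the Ensemble Game}

Fix a baseline $f_0\in\A$, for example $\mu$. If the causal predictor is $g$, the gain from using $f$ in place of $f_0$ is
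\[
\Delta(f;g)=\|f_0-g\|^2-\|f-g\|^2 .
\]

\begin{definition}
The best guaranteed gain, and its robust version with weight $\lambda>0$, are
\[
G_\infty=\sup_{f\in\A}\inf_{g\in\I}\Delta(f;g),\qquad
G_\lambda=\sup_{f\in\A}\inf_{g\in\A}\big[\Delta(f;g)+\lambda\|M(g)\|^2\big].
\]
\end{definition}

The robust version also covers causal predictors that are only approximately invariant. In both versions, $f$ may depend on the exact training distribution and take unlimited time to compute.

\textbf{Ensemble game.} Each of $k$ players picks a predictor $g_i\in\A$. The ensemble predicts with $\bar g=\frac1k\sum_ig_i$, and all players pay
\begin{equation}\label{eq:J}
J_\lambda(g_1,\dots,g_k)=\|\bar g-f_0\|^2+\lambda\|\bar M\|^2,\qquad \bar M=\frac1k\sum_{i=1}^kM(g_i).
\end{equation}
For $f_0=\mu$, the first term is the pooled risk of $\bar g$ minus a constant. With $k=1$ this is the usual penalized objective. Let $J^*_\lambda$ be the infimum of \eqref{eq:J} over ensembles of all sizes.

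\begin{theorem}\label{thm:opt}
Suppose Assumption \ref{ass:inv} holds, and let $f_0\in\A$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] Along every minimizing sequence of ensembles, $\bar g$ converges to the same $f_\lambda\in\A$, and
\[
\|f_\lambda-g\|^2\le\|f_0-g\|^2-J^*_\lambda+\lambda\|M(g)\|^2\qquad\text{for all }g\in\A .
\]
In particular $\|f_\lambda-f^\circ\|^2\le\|f_0-f^\circ\|^2-J^*_\lambda$, and $J^*_\lambda\le G_\lambda\le G_\infty$.
\item[(ii)] If $\mathbb{P}_X$ has no atoms, then $J^*_\lambda=G_\lambda$.
\item[(iii)] If $X$ has a coordinate that is uniform on $[0,1]$, is independent of all other variables, and is ignored by $f_0$, then $\lim_{\lambda\to\infty}J^*_\lambda=G_\infty$.
\end{enumerate}
\end{theorem}

For a general baseline the gain can be zero even when $f_0$ is far from invariant. This happens whenever $f_0$ is an average of invariant predictors. The next theorem shows that ERM is different. Define
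\[
\tau(f_0)=\E[f_0(Y-f_0)],\qquad \mathsf{cal}(f_0)=\sum_e\pi_e|M_e(f_0)|,
\]
and write $x_+=\max(x,0)$. The derivative of the pooled risk of $cf_0$ at $c=1$ is $-2\tau(f_0)$. Thus $\tau(\mu)=0$. More generally, $\tau$ vanishes at every stationary point of the pooled risk over a model with a linear output layer.

\begin{theorem}\label{thm:size}
For all $f_0\in\A$ and $\lambda>0$,
\[
\frac{\big(\mathsf{cal}(f_0)-9\tau(f_0)_+\big)_+^2}{169+361/\lambda}\;\le\;J^*_\lambda\;\le\;G_\lambda\;\le\;\lambda\|M(f_0)\|^2 .
\]
Consequently, if Assumption \ref{ass:inv} holds and $\tau(f_0)\le0$, exactly one of the following is true.
\begin{itemize}
\item $f_0$ is invariant, and every $f\ne f_0$ is strictly worse than $f_0$ in some compatible model.
\item For every $\lambda>0$, the predictor $f_\lambda$ is strictly better than $f_0$ in every compatible model.
\end{itemize}
\end{theorem}

\textbf{Insights from Theorems \ref{thm:opt} and \ref{thm:size}.} The equation $\tau(g)=0$ describes a sphere. It contains ERM and every invariant predictor. An average of points on a sphere can be close to a given point of that sphere only if most of the averaged points are close to it. They are then nearly as miscalibrated as that point. So a miscalibrated ERM lies outside the closed convex hull of $\I$, and moving toward the hull brings it closer to all of $\I$ at once. Every $\lambda$ is safe, so the guarantee needs no validation environment.

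Equilibria of the finite game inherit the guarantee, even when the players are confined to a nonconvex model class.

\begin{proposition}\label{prop:ne}
Restrict the $k$ players to any class $\F\subseteq\A$. If no player can lower \eqref{eq:J} by more than $\epsilon$, then for all $g\in\F$,
\[
\Delta(\bar g;g)+\lambda\|M(g)\|^2\ge J^*_\lambda-(4+16\lambda)/k-k\epsilon .
\]
\end{proposition}

\subsection{Learning the Ensemble}

A best response in this game is a nonconvex problem. We now reduce the whole computation to least squares. Let $\F\subseteq\A$ be a class believed to contain $f^\circ$.

\begin{assumption}\label{ass:oracle}
\textbf{Regression oracle.} We can sample from each environment. Given $j\ge1$, $\alpha>0$, $\delta>0$, and independent draws of a pair $(X,Z)$ with $X\sim\mathbb{P}_X$ and $|Z|\le1$, an oracle returns a function $h$ that satisfies, with probability at least $1-\delta$,
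\[
\E(Z-h)^2\le\inf_{g\in\F,\,|c|\le1}\E(Z-cg^j)^2+\alpha .
\]
\end{assumption}

If $\F$ consists of a representation followed by a head, and the heads are closed under powers and scaling, this is ordinary regression over $\F$. If $\F$ consists of the maps $w^\T x$ with $\|w\|\le1$, and $\|X\|\le1$, then $cg^j$ lies in the unit ball of the Hilbert space with kernel $(x^\T x')^j$. In that case kernel regression implements the oracle in polynomial time. We do not assume that $\E_e[Y\mid X]$ or $\mathbb{P}(E=e\mid X)$ can be learned.

\medskip
\noindent\textbf{Algorithm 1: Regression based learning.} Given $f_0$, $\lambda$ and $\epsilon$, set $\eta=\epsilon/(312(1+\lambda))$ and $d=\lceil\log_2(1/\eta)\rceil$. Let $T$ be the least integer with $(4+16\lambda)(1+\ln T)/T\le\epsilon/6$. For $t\ge1$, let $f_t$ and $M^t$ be the averages of $g_i$ and of $M(g_i)$ over $i\le t$, and let $M^0=0$. Every estimate uses fresh samples. For $t=0,\dots,T-1$:
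\begin{enumerate}
\item For $j\le d$, estimate $M^t_{ej}$ within $\eta$ by a number $\theta_{ej}\in[-2,2]$. Set $\theta_{ej}=0$ for $j>d$. For $j\ge1$, define the targets
\[
Z_j=\frac{\lambda\theta_{E,j}Y-2\lambda\theta_{E,j-1}+4\cdot1\{j=1\}\,(f_t-f_0)(X)}{6\lambda+8}\in[-1,1].
\]
\item Set $h_1=\dots=h_d=0$. Throughout, $g_h(x)$ denotes the smallest minimizer of $\sum_{j=1}^dc_jh_j(x)v^j$ over $v$ in a fixed $\eta$-net of $[-1,1]$.
\item For each $j\in\{1,\dots,d\}$, call the oracle on $(Z_j-h_j)/2$ with $\alpha=\eta^2/16$, and let $h'$ be its answer. Form the three candidates $h_j+2h'$ and $h_j\pm\eta g_h^j$, clipped to $[-1,1]$. Estimate within $\eta^2/4$ how much each lowers $\E(Z_j-h_j)^2$.
\item If some estimate exceeds $\eta^2/2$, replace that one $h_j$ by its candidate and return to step 3. Otherwise set $g_{t+1}=g_h$.
\end{enumerate}
Finally, estimate $J_\lambda(g_1,\dots,g_T)$ within $\epsilon/3$. If the estimate exceeds $2\epsilon/3$, output $\hat f=\frac1T\sum_{t=0}^{T-1}f_t$. Otherwise output $\hat f=f_0$.

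\begin{theorem}\label{thm:learn}
Suppose Assumption \ref{ass:oracle} holds, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 stops after $\tilde O((1+\lambda)^3/\epsilon^3)$ oracle calls, and
\[
\|\hat f-g\|^2\le\|f_0-g\|^2-(J^*_\lambda-\epsilon)_++\lambda\|M(g)\|^2\qquad\text{for all }g\in\F .
\]
Outside the oracle, it uses a number of samples, arithmetic operations and function evaluations that is polynomial in $m$, $1+\lambda$, $1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

If $f^\circ\in\F$, the output is therefore no worse than the baseline, with no additive error. It also comes within $\epsilon$ of the gain in Theorem \ref{thm:opt}.

\subsection{Ensembles for Linear SEMs}

For linear predictors, plain gradient descent suffices. In this subsection we only need finite second moments, and labels may be unbounded. Let $\Sigma_e=\E_e[XX^\T]$ and $\rho_e=\E_e[XY]$, with pooled versions $\Sigma\succ0$ and $\rho$. Let $\werm=\Sigma^{-1}\rho$ and $m\ge2$. We use either of two lists of moment conditions $Q_1,\dots,Q_r$:
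\begin{itemize}
\item the IRMv1 moments $w^\T(\rho_e-\Sigma_ew)$, for which $r=m$;
\item the coordinate moments $w_i(\rho_e-\Sigma_ew)_i$, for which $r=mn$.
\end{itemize}
A moment from environment $e$ gets the weight $\omega_l=\pi_e$. The first list vanishes at any linear causal predictor, however the features are mixed. The second vanishes when the causal features are a subset of the coordinates. Fix any matrix $A\succ0$, write $\|w\|_A^2=w^\T Aw$, and define
\[
L(w^1,\dots,w^k)=\|\bar w-\werm\|_A^2+\lambda\sum_{l=1}^r\omega_l\Big(\frac1k\sum_{i=1}^kQ_l(w^i)\Big)^2,\qquad\bar w=\frac1k\sum_iw^i .
\]
With $A=\Sigma$, the first term is the excess pooled risk. With $A=I$, the guarantee below is in the Euclidean distance used in \cite{lrg}.

\begin{theorem}\label{thm:lin}
Let $k\ge r$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] Every point with $\nabla L=0$ and $\nabla^2L\succeq0$ is a global minimizer. All minimizers have the same $\bar w$.
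\item[(ii)] Fix a bounded set of initial points. For every sufficiently small step size, gradient descent converges to a global minimizer from almost every point of the set.
\item[(iii)] Let $L^*=\min L$. For every common zero $w^\circ$ of $Q_1,\dots,Q_r$,
\[
\|\bar w-w^\circ\|_A^2\le\|\werm-w^\circ\|_A^2-L^* .
\]
Moreover, $L^*>0$ unless $\werm$ is itself a common zero.
\end{enumerate}
\end{theorem}

Now consider the structural equation model (SEM) of \cite{lrg},
\begin{equation}\label{eq:sem}
Y\leftarrow\gamma^\T X^1+\eta_e^\T H+\varepsilon,\qquad X^2\leftarrow\alpha_eY+\Theta_eH+\zeta .
\end{equation}
In each environment, $X^1,H,\varepsilon,\zeta$ are independent and centered. The confounder $H$ has identity covariance, $X^1$ has positive definite covariance, and $\zeta$ has positive diagonal covariance.

\begin{proposition}\label{prop:sem}
In the model \eqref{eq:sem}, let $\bar w$ be as in Theorem \ref{thm:lin}.
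\begin{enumerate}
\item[(i)] With the IRMv1 moments, $\bar w$ is at least as close to $(\gamma,0)$ as $\werm$ for all parameter values, and strictly closer outside a null set. The same holds if the features are observed through an unknown invertible linear map.
\item[(ii)] Suppose that $\alpha_e=0$, that each $\Theta_e$ is orthogonal, and that each spurious least squares coefficient differs between environments $1$ and $2$. With the coordinate moments and $A\in\{I,\Sigma\}$, we have $\bar w\to(\gamma,0)$ as $\lambda\to\infty$.
\end{enumerate}
\end{proposition}

Part (i) covers the anti-causal case left open in \cite{lrg}. Part (ii) gives recovery in the setting of \cite{lrg} without asking the spurious coefficients to change sign.

\section{Examples}

The constants in Theorem \ref{thm:size} hold for all distributions, and the actual gain can be much larger. Consider the two-bit model of Colored MNIST \cite{kamath}. The label $Y$ is a uniform sign, and the shape $X_1$ equals $Y$ with probability $0.75$. Independently, the color $X_2$ equals $Y$ with probability $0.9$ in one environment and $0.8$ in the other. The environments have equal weights, and $f^\circ=X_1/2$. The features may also include independent noise coordinates.

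\begin{proposition}\label{prop:bit}
In this model, with $f_0=\mu$ and all large enough $\lambda$, we have $\|f_\lambda-f^\circ\|^2\le0.14\,\|\mu-f^\circ\|^2$.
\end{proposition}

The second example shows that earlier methods lack our guarantee. It also shows why we fix the weights $\pi$, whereas \cite{lrg} compares with almost all weights at once. Take two centered Gaussian environments with $\E_eY^2=4$ and
\[
\Sigma_1=\begin{pmatrix}1&1\\1&3\end{pmatrix},\quad\rho_1=\begin{pmatrix}1\\3\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}3&1\\1&1\end{pmatrix},\quad\rho_2=\begin{pmatrix}3\\1\end{pmatrix}.
\]

\begin{proposition}\label{prop:amb}
These data arise from \eqref{eq:sem} with causal predictor $(1,0)$, and also with causal predictor $(0,1)$.
\begin{enumerate}
\item[(i)] For $\pi_1=0.9$, linear IRM returns $(0,1)$. This is also an equilibrium ensemble of the constrained game of \cite{lrg}. It is farther from $(1,0)$ than ERM, both for $A=I$ and for $A=\Sigma$.
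\item[(ii)] No predictor is, in both models and for almost every $\pi_1$, at least as close to the causal predictor as ERM.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Under the invariance assumption, ERM can be improved in every compatible model exactly when it is miscalibrated in a training environment. An ensemble attains the best such improvement, and it can be learned by regression. Our optimality statements concern what invariance alone implies, and further knowledge of the causal predictor can allow larger gains. The results are for the square loss. They do not cover hidden confounding between the causal features and the label, which in general breaks Assumption \ref{ass:inv}.

\section{Appendix}

We use the following notation throughout. To each $g\in\A$ we attach the Hilbert space vector
\[
s(g)=\big(g-f_0,\ \sqrt\lambda\,M(g)\big).
\]
An ensemble has $J_\lambda=\|z\|^2$, where $z=\frac1k\sum_is(g_i)$. Since $|M_{ej}|\le2$, both $\|s(g)\|^2$ and $\|s(g)-s(g')\|^2$ are at most $D=4+16\lambda$.

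The gain is affine in its second argument:
\[
\Delta(f;g)=\|f_0\|^2-\|f\|^2+2\ip{f-f_0,g}.
\]
With $p_e=\mathbb{P}(E=e\mid X)/\pi_e$ and $\nu_e=\E[Y1\{E=e\}\mid X]/\pi_e$, we also have
\begin{equation}\label{eq:M}
M_{ej}(g)=\E\big[\nu_eg^j-p_eg^{j+1}\big].
\end{equation}

\begin{lemma}\label{lem}
If the first component of $z$ is $f-f_0$, then for every $g\in\A$,
\[
\Delta(f;g)+\lambda\|M(g)\|^2\ge2\ip{z,s(g)}-\|z\|^2 .
\]
\end{lemma}
\begin{proof}
The left side equals $\|s(g)\|^2-\|g-f\|^2$. This is at least $\|s(g)\|^2-\|s(g)-z\|^2$, which equals the right side.
\end{proof}

\subsection{Proposition \ref{prop:ood}}

\begin{proof}
The upper bound is the triangle inequality. If $\mu\ne f^\circ$, take $Y'=f^\circ-\sigma(\mu-f^\circ)/\|\mu-f^\circ\|$. This is an allowed test distribution, because $\E[\mu\mid\Phi(X)]=\E[Y\mid\Phi(X)]=f^\circ$. It gives $\mu$ the risk $(\sigma+\|\mu-f^\circ\|)^2$. If $\mu=f^\circ$, let $Y'-f^\circ$ be $\sigma$ times an independent uniform sign.
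\end{proof}

\subsection{Theorem \ref{thm:opt}}

\begin{proof}
(i) Let $K$ be the closed convex hull of $s(\A)$, and let $z^*$ be its point of least norm. Ensembles are dense in $K$, so $\|z^*\|^2=J^*_\lambda$. Every $z\in K$ satisfies $\ip{z^*,z}\ge\|z^*\|^2$, and hence $\|z-z^*\|^2\le\|z\|^2-\|z^*\|^2$. So minimizing sequences converge to $z^*$. Write its first component as $f_\lambda-f_0$. Then $f_\lambda\in\A$, since $\A$ is closed and convex. Lemma \ref{lem} with $z=z^*$ gives the stated inequality, and hence $J^*_\lambda\le G_\lambda$. Restricting $g$ to $\I$ gives $G_\lambda\le G_\infty$.

(ii) Fix $f\in\A$, an ensemble $g_1,\dots,g_k$ and an integer $d$. Consider the finitely many functions $(f-f_0)g_i$ and $\nu_eg_i^j-p_eg_i^{j+1}$, with $i\le k$, $e\le m$ and $j\le d$. Since $\mathbb{P}_X$ has no atoms, Lyapunov's convexity theorem \cite{dww} gives a partition $S_1,\dots,S_k$ of $\R^n$ such that $\E[\phi1_{S_i}]=\E[\phi]/k$ for each $i$ and each of these functions $\phi$.

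Put $g=\sum_ig_i1_{S_i}$. Then $\Delta(f;g)=\Delta(f;\bar g)\le\|\bar g-f_0\|^2$. By \eqref{eq:M}, $M_{ej}(g)=\bar M_{ej}$ for $j\le d$, so $\|M(g)\|^2\le\|\bar M\|^2+2^{1-d}$. Therefore
\[
\Delta(f;g)+\lambda\|M(g)\|^2\le J_\lambda(g_1,\dots,g_k)+\lambda2^{1-d}.
\]
As $f$, $d$ and the ensemble were arbitrary, $G_\lambda\le J^*_\lambda$.

(iii) Write $X=(X',U)$, where $U$ is the noise coordinate. The functions $f_0,p_e,\nu_e$ depend only on $X'$. The value $J^*_\lambda$ increases with $\lambda$ to a limit $J_\infty\le G_\infty\le4$.

For each integer $N\ge1$, choose an ensemble with $J_N\le J^*_N+1/N$. Let $V_N$ be the prediction of a uniformly chosen member. The laws of $(X',V_N)$ are tight, so along a subsequence they converge to the law of some $(X',V)$. For every bounded measurable $\phi$,
\[
\E[\phi(X')V_N^j]\to\E[\phi(X')V^j].
\]
This holds because the law of $X'$ is fixed, so $\phi$ can be approximated in $L^1$ by bounded continuous functions.

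Let $\psi(X',\cdot)$ be the conditional quantile function of $V$. For $u\in[0,1]$, put $g_u=\psi(X',(U+u)\bmod1)$. Each pair $(X',g_u)$ has the law of $(X',V)$. The $N$th ensemble has $\|\bar M\|^2\le5/N$, so \eqref{eq:M} gives $M(g_u)=0$. Hence $g_u\in\I$.

The average $\tilde g=\int_0^1g_u\,du=\E[V\mid X']$ is the weak limit of $\E[V_N\mid X']$. Jensen's inequality and weak lower semicontinuity of the norm give $\|\tilde g-f_0\|^2\le J_\infty$. For every $f$,
\[
\inf_u\Delta(f;g_u)\le\Delta(f;\tilde g)\le\|\tilde g-f_0\|^2\le J_\infty .
\]
Thus $G_\infty\le J_\infty$.
\end{proof}

\subsection{Theorem \ref{thm:size}}

\begin{proof}
The upper bound follows by taking $g=f_0$ in the definition of $G_\lambda$. The middle inequality was proved above, without using Assumption \ref{ass:inv}. For the lower bound, fix an ensemble and write
\[
a=\|\bar g-f_0\|,\qquad b=\|\bar M\|,\qquad\tau_0=\tau(f_0),\qquad v_e=\frac1k\sum_i\E_e(g_i-f_0)^2 .
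\]
We claim that
\begin{equation}\label{eq:claim}
\mathsf{cal}(f_0)\le13a+19b+9(\tau_0)_+ .
\end{equation}
Since $\mathsf{cal}(f_0)\le2$, we may assume that $a\le1/2$.

\emph{The members are close to $f_0$.} Expanding $\tau$ gives
\[
\|g_i-f_0\|^2=\tau_0-\tau(g_i)+\E[(Y-2f_0)(g_i-f_0)].
\]
The average of the $\tau(g_i)$ is $\sum_e\pi_e\bar M_{e1}$. Its absolute value is at most $2b$, because $c_1=1/4$. Also $\E(Y-2f_0)^2=\E Y^2-4\tau_0\le1-4\tau_0$. Averaging over $i$, and using $\sqrt{1-4\tau_0}\le1-2\tau_0$, we get
\begin{equation}\label{eq:spread}
\sum_e\pi_ev_e\le\tau_0+2b+a(1-2\tau_0)\le a+2b+(\tau_0)_+ .
\end{equation}

\emph{Their average violation is close to that of $f_0$.} For $y,v\in[-1,1]$, the first and second derivatives of $v\mapsto(y-v)v^j$ are bounded by $2j+1$ and $2j^2$. Expand around $f_0$, and average over the members before taking absolute values. This gives
\[
|\bar M_{ej}-M_{ej}(f_0)|\le(2j+1)\,\E_e|\bar g-f_0|+j^2v_e .
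\]
We have $\sum_jc_j(2j+1)^2=17$ and $\sum_jc_jj^4=75$. By Minkowski's inequality,
\[
|M_e(f_0)|\le|\bar M_e|+\sqrt{17}\,\E_e|\bar g-f_0|+\sqrt{75}\,v_e .
\]
Average over $e$ and apply \eqref{eq:spread}. The result is $\mathsf{cal}(f_0)\le b+\sqrt{17}\,a+\sqrt{75}\,(a+2b+(\tau_0)_+)$, which implies \eqref{eq:claim}.

By Cauchy--Schwarz, $(13a+19b)^2\le(169+361/\lambda)(a^2+\lambda b^2)$. This proves the lower bound.

For the dichotomy, if $f_0\in\I$, use the model in which $f^\circ=f_0$. Otherwise $\mathsf{cal}(f_0)>0$, so $J^*_\lambda>0$, and Theorem \ref{thm:opt}(i) applies.
\end{proof}

\subsection{Proposition \ref{prop:ne}}

\begin{proof}
Let $z=\frac1k\sum_is(g_i)$. If player $i$ switches to $g\in\F$, then $z$ moves by $(s(g)-s(g_i))/k$. Hence
\[
-\epsilon\le\frac2k\ip{z,s(g)-s(g_i)}+\frac D{k^2}.
\]
Summing over $i$ gives $2\ip{z,s(g)}-\|z\|^2\ge\|z\|^2-D/k-k\epsilon$. Now use Lemma \ref{lem} and $\|z\|^2\ge J^*_\lambda$.
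\end{proof}

\subsection{Theorem \ref{thm:learn}}

\begin{proof}
We work on the event that all oracle calls and estimates meet their tolerances. The estimates concern means of bounded variables. For the final estimate, the series defining $\|\bar M\|^2$ is truncated at $j=d$, which costs at most $2\lambda\eta$. Given the count below, Hoeffding's inequality and a union bound give this event probability $1-\delta$ with polynomially many samples.

\emph{Each round stops.} The quantity $\sum_{j=1}^d\E(Z_j-h_j)^2$ starts at no more than $d$. Each replacement lowers it by more than $\eta^2/4$. So a round makes at most $d(4d/\eta^2+1)$ oracle calls. Multiplying by $T$ gives the stated count. Every function built by the algorithm can be evaluated at a point by replaying the updates in order.

\emph{The final residuals are nearly uncorrelated.} When a round stops, no candidate lowers the error by more than $3\eta^2/4$. We claim that then
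\begin{equation}\label{eq:orth}
\big|\E[(Z_j-h_j)g^j]\big|\le\eta\qquad\text{for all }g\in\F\cup\{g_h\}\text{ and }1\le j\le d .
\end{equation}
If this fails for some $g$, then one of $h_j\pm\eta g^j$ lowers the error by more than $\eta^2$. For $g=g_h$, this function is a candidate before clipping. For $g\in\F$, the oracle competes with $\pm\frac\eta2g^j$, so $h_j+2h'$ lowers the error by more than $\eta^2-4\alpha=3\eta^2/4$. Clipping can only lower the error further. Both cases contradict the stopping rule.

\emph{Each round finds an approximate best response.} The polynomial $\sum_{j=1}^dc_jh_j(x)v^j$ is $1$-Lipschitz on $[-1,1]$, since $\sum_jjc_j=1$. So $g_h(x)$ minimizes it over $[-1,1]$ up to $\eta$. Combining this with \eqref{eq:orth} and bounding the terms with $j>d$, we get for all $g\in\F$
\begin{equation}\label{eq:reg}
\sum_{j\ge1}c_j\E\big[Z_j(g_h^j-g^j)\big]\le\eta+\eta+2^{-d}\le3\eta .
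\end{equation}
Let $z_t=(f_t-f_0,\sqrt\lambda M^t)$ and $\hat z_t=(f_t-f_0,\sqrt\lambda\,\theta)$. Collecting powers of $g$, and using $c_{j-1}=2c_j$, shows that
\[
\ip{\hat z_t,s(g)}=C+(6\lambda+8)\sum_{j\ge1}c_j\E[Z_jg^j],
\]
where $C$ does not depend on $g$. Also $|\ip{z_t-\hat z_t,s(g_h)-s(g)}|\le4\lambda(\eta+2^{-d})\le8\lambda\eta$. Writing $s_{t+1}=s(g_{t+1})$, we obtain from \eqref{eq:reg} that
\begin{equation}\label{eq:br}
\ip{z_t,s_{t+1}}\le\ip{z_t,s(g)}+26(1+\lambda)\eta=\ip{z_t,s(g)}+\epsilon/12\qquad\text{for all }g\in\F .
\end{equation}

\emph{The average of the rounds has the stated gain.} We have $z_0=0$ and $z_{t+1}=z_t+(s_{t+1}-z_t)/(t+1)$. Therefore
\[
2\ip{z_t,s_{t+1}}-\|z_t\|^2=(t+1)\|z_{t+1}\|^2-t\|z_t\|^2-\frac{\|s_{t+1}-z_t\|^2}{t+1}.
\]
The sum over $t<T$ is at least $T\|z_T\|^2-D(1+\ln T)$. Let $\tilde f=\frac1T\sum_{t<T}f_t$. Concavity of $\Delta(\cdot\,;g)$, Lemma \ref{lem} and \eqref{eq:br} give, for all $g\in\F$,
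\[
\Delta(\tilde f;g)+\lambda\|M(g)\|^2\ge\|z_T\|^2-\frac{D(1+\ln T)}T-\frac\epsilon6\ge\|z_T\|^2-\frac\epsilon3 .
\]
Here $\|z_T\|^2=J_\lambda(g_1,\dots,g_T)\ge J^*_\lambda$. If the algorithm outputs $\tilde f$, then $\|z_T\|^2>\epsilon/3$, so the right side is at least $(J^*_\lambda-\epsilon)_+$. If it outputs $f_0$, then $J^*_\lambda\le\|z_T\|^2\le\epsilon$, and the claim holds because $\Delta(f_0;g)=0$.
\end{proof}

\subsection{Theorem \ref{thm:lin}}

\begin{proof}
Write $Q_l(w)=b_l^\T w-w^\T B_lw$ with $B_l$ symmetric. For both lists, $\sum_l\omega_lb_l=\rho$ and $\sum_l\omega_lB_l=\Sigma$.

Let the columns of $P\in\R^{k\times(k-1)}$ be an orthonormal basis of the vectors with zero sum, and put $U=[w^1,\dots,w^k]P/\sqrt k$. The map from the ensemble to $(\bar w,U)$ is a linear bijection, and $UU^\T$ is the covariance matrix of the members. The averaged moments are $\bar Q_l=Q_l(\bar w)-\operatorname{tr}(U^\T B_lU)$, so
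\begin{equation}\label{eq:pool}
\sum_l\omega_l\bar Q_l=\bar w^\T\Sigma(\werm-\bar w)-\operatorname{tr}(U^\T\Sigma U).
\end{equation}
On a sublevel set of $L$, both $\bar w$ and the $\bar Q_l$ are bounded. By \eqref{eq:pool}, so is $U$. Hence the sublevel sets are compact and $L^*$ is attained.

(i) Consider a point with $\nabla L=0$ and $\nabla^2L\succeq0$. Put $\theta_l=\omega_l\bar Q_l$ and $B=-\sum_l\theta_lB_l$. The gradient in $U$ is $4\lambda BU$, so $BU=0$. The second derivative in a direction $\dot U$ is
\begin{equation}\label{eq:hess}
4\lambda\operatorname{tr}(\dot U^\T B\dot U)+8\lambda\sum_l\omega_l\big(\operatorname{tr}(U^\T B_l\dot U)\big)^2 .
\end{equation}

We show that $B\succeq0$. Suppose that $v^\T Bv<0$. Since $BU=0$, adding a vector in the range of $U$ to $v$ does not change $v^\T Bv$. So we may assume that $U^\T\Sigma v=0$. The $r$ vectors $y_l=U^\T B_lv\in\R^{k-1}$ then satisfy two relations:
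\[
\sum_l\omega_ly_l=0,\qquad\sum_l\theta_ly_l=0 .
\]
If $\theta$ and $\omega$ are linearly independent, the $y_l$ span at most $r-2$ dimensions, and $r-2<k-1$. Otherwise $B$ is a nonzero multiple of $\Sigma$, so $U=0$ and all the $y_l$ vanish. In both cases some nonzero $a\in\R^{k-1}$ is orthogonal to every $y_l$. For $\dot U=va^\T$, the expression \eqref{eq:hess} equals $4\lambda\|a\|^2v^\T Bv<0$. This is a contradiction.

Now put $s(w)=(w-\werm,\sqrt\lambda\,Q(w))$, with the inner product given by $A$ and $\omega$. Let $z$ be the average of the $s(w^i)$, so that $L=\|z\|^2$. The function $\ell(w)=\ip{z,s(w)}$ is quadratic with Hessian $2\lambda B\succeq0$. Its gradient at $\bar w$ is $\frac12\nabla_{\bar w}L=0$. So $\bar w$ minimizes $\ell$. Also
\[
\|z\|^2=\frac1k\sum_i\ell(w^i)=\ell(\bar w)+\lambda\operatorname{tr}(U^\T BU)=\ell(\bar w).
\]
We conclude that
\begin{equation}\label{eq:vi}
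\ip{z,s(w)}\ge\|z\|^2\qquad\text{for all }w\in\R^n .
\end{equation}
Thus $z$ is the unique point of least norm in the convex hull of $s(\R^n)$. This proves global optimality and the uniqueness of $\bar w$.

(ii) Choose a sublevel set that contains the initial points. For a small enough step $\beta$, the iterates stay in it, and each step lowers $L$ by at least $\frac\beta2\|\nabla L\|^2$. Bounded gradient iterates with this decrease converge to a single critical point when the objective is analytic \cite{absil}.

For a $C^2$ function whose gradient has Lipschitz constant less than $1/\beta$, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set \cite{lee}. This result applies after multiplying $L$ by a smooth compactly supported cutoff that equals one near the sublevel set. So for almost every initial point, the limit satisfies the hypothesis of (i).

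(iii) The inequality follows from \eqref{eq:vi} and the computation in Lemma \ref{lem}. If $L^*=0$, then $\bar w=\werm$ and every $\bar Q_l$ is zero. By \eqref{eq:pool}, $U=0$. Hence $Q_l(\werm)=0$ for all $l$.
\end{proof}

\subsection{Proposition \ref{prop:sem}}

\begin{proof}
The residual $Y-\gamma^\T X^1$ is uncorrelated with $X^1$ in each environment. So $w^\circ=(\gamma,0)$ is a common zero of both lists.

(i) Theorem \ref{thm:lin}(iii) gives the comparison, and it is strict if $Q_1(\werm)\ne0$. This quantity is a rational function of the coefficients and covariances of the model. It therefore suffices to find one point where it is nonzero. Take all $\alpha_e=0$, $\Theta_2\eta_2\ne0$, and $\Theta_e=0$ for $e\ne2$. Then $\werm=(\gamma,u)$ with $u\ne0$, and $Q_1(\werm)=-\E_1(u^\T\zeta)^2<0$. The IRMv1 moments depend on $w$ only through the function $w^\T X$, so mixing the features does not affect the argument.

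(ii) A spurious feature $i$ is uncorrelated with all the others. Let $w^*_{ei}$ be its least squares coefficient in environment $e$. Its coordinate moment is then $(\Sigma_e)_{ii}(w^*_{ei}w_i-w_i^2)$. Since $L^*\le\|w^\circ-\werm\|_A^2$, all averaged moments tend to zero as $\lambda\to\infty$. Divide by $(\Sigma_e)_{ii}$ and subtract the two environments. This gives $(w^*_{1i}-w^*_{2i})\bar w_i\to0$, so $\bar w_i\to0$.

Next, \eqref{eq:vi} at $w^\circ$ implies
\[
\|\bar w-w^\circ\|_A^2\le(\werm-w^\circ)^\T A(\bar w-w^\circ).
\]
The vector $A(\werm-w^\circ)$ is supported on the spurious coordinates. Hence the right side tends to zero.
\end{proof}

\subsection{Proposition \ref{prop:bit}}

\begin{proof}
Consider ensembles with $J_\lambda\le J^*_\lambda+1/\lambda$, and let $V$ be the prediction of a uniformly chosen member. Let $\E_0$ denote expectation when $(X_1,X_2)$ is uniform on $\{\pm1\}^2$. Put $u=\E_0[VX_1]$ and $t=\E_0[VX_2]$. With $b_1=0.8$ and $b_2=0.6$, direct computation gives
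\[
\bar M_{e1}=\big(\tfrac12u-\E_0V^2\big)+b_e\big(t-\tfrac12\E_0[V^2X_1X_2]\big).
\]
Since $J^*_\lambda\le\|\mu-f^\circ\|^2$, we have $\bar M\to0$ as $\lambda\to\infty$. As $b_1\ne b_2$, both brackets tend to zero.

By Cauchy--Schwarz,
\[
(u-t)^2\le2\,\E_0[V^21\{X_1\ne X_2\}]=\E_0V^2-\E_0[V^2X_1X_2].
\]
Hence $t\le u/4-(u-t)^2/2+o(1)$. Rearranging,
\[
\tfrac34t\le\tfrac14(u-t)-\tfrac12(u-t)^2+o(1)\le\tfrac1{32}+o(1),
\]
so $t\le1/24+o(1)$.

Let $\psi=X_2-0.35X_1$ and $\kappa=70/117$. One checks that $\mu=f^\circ+\kappa\psi$, that $\ip{\psi,f^\circ}=0$, and that $\ip{\psi,\bar g}=t\|\psi\|^2$. Therefore $\|\mu-\bar g\|\ge(\kappa-t)\|\psi\|$, and
\[
\lim_{\lambda\to\infty}J^*_\lambda\ge\Big(1-\frac1{24\kappa}\Big)^2\|\mu-f^\circ\|^2>0.86\,\|\mu-f^\circ\|^2 .
\]
Theorem \ref{thm:opt}(i) completes the proof.
\end{proof}

\subsection{Proposition \ref{prop:amb}}

\begin{proof}
Put $\alpha_e=(\Sigma_e)_{12}/(\Sigma_e)_{11}$. In each environment, the pair $(Y-X_1,\ X_2-\alpha_eY)$ is uncorrelated with $X_1$, and hence independent of it. It is a nondegenerate Gaussian pair, so it can be written as $(\eta_eH+\varepsilon,\ \Theta_eH+\zeta)$. This is \eqref{eq:sem} with causal predictor $(1,0)$. Exchanging both the features and the environments gives the other model.

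(i) The linear invariant predictors are the common zeros of the IRMv1 moments \cite{irm}. For $w=(a,b)$, these equations are
\[
a^2+2ab+3b^2=a+3b,\qquad3a^2+2ab+b^2=3a+b .
\]
Their difference gives $a=b$ or $a+b=1$. The solutions are $(0,0)$, $(\frac23,\frac23)$, $(1,0)$ and $(0,1)$. Each has pooled risk $4-\rho^\T w$ with $\rho=(1.2,2.8)$, so IRM selects $(0,1)$. Its squared distance to $(1,0)$ is $2$ in both norms. For $\werm=(14/59,54/59)$, the squared distances are less than $1.42$ and $1.65$.

In the game of \cite{lrg}, environment $e$ picks $w_e\in[-W,W]^2$ to minimize its own risk at $w_1+w_2$. For $W\ge1$, take $w_1=(-W,1)$ and $w_2=(W,0)$. The first environment has zero gradient. The second has gradient $(-4,0)$ and is at its upper bound in the first coordinate. Both risks are convex, so this is an equilibrium.

(ii) ERM tends to $(1,0)$ as $\pi_1\to0$, and to $(0,1)$ as $\pi_1\to1$. A predictor with the stated property would have to equal both points.
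\end{proof}

\end{document}
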